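\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\title{A sharp growth threshold for consensus on worst-case growing trees\\ with i.i.d.\ incoming opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a growing population whose newcomers carry i.i.d.\ opinions of finite variance, and whose interaction weight is Lipschitz, bounded, and bounded away from zero. With all-to-all interactions, consensus is known to emerge when $N(t)\sim e^{t^\alpha}$, $\alpha<1$. We determine how much of this survives when each newcomer is linked to one earlier agent and agents average over their neighbors. For these growth rates, and already for $N(t)\sim t^\alpha$ with any $\alpha>1$, we construct a growing tree with degrees $O(t^\varepsilon)$ on which consensus fails for every such weight and every bounded, nondegenerate incoming law. The example is sharp. For $N(t)\sim t^\alpha$, mean variance convergence holds on all growing trees and for all laws of finite variance if and only if $\alpha<1$, or $\alpha=1$ and the weight is constant. For a constant weight and $N(t)\sim e^{t^\alpha}$, $\alpha<1$, we also show that the worst algebraic rate on trees of degree at most $\Delta$ has an exponent of order $(1-\alpha)/\ln\Delta$ when $\Delta$ is large.
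\end{abstract}

\section{Introduction}

In an open opinion model, interactions reduce disagreement while new agents keep restoring it. Markou \cite{Mar23} studied this competition for all-to-all interactions, weights bounded above and below, and i.i.d.\ incoming opinions. For $N(t)\sim e^{t^\alpha}$ he proved that the opinions converge to the incoming mean exactly when $\alpha<1$, at rate $t^{-\beta}$ for every $\beta<1-\alpha$. He later treated a continuum of agents with deterministic incoming opinions \cite{Mar25}. There, for positive weights, the variance vanishes whenever $\dot N/N\to0$. Hendrickx and Martin \cite{HM} had found the analogous condition for all-to-all gossip. Other topologies have been studied for graphs that are resampled at each arrival or departure \cite{VH}, for bounded confidence on growing scale-free networks, mainly by simulation \cite{HDG}, and for agents that average their predecessors on arrival \cite{LM}.

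Here we ask whether the all-to-all hypothesis of \cite{Mar23} can be weakened to connectivity. Results for fixed graphs suggest that it can. Independent opinions average out locally, at rates that do not deteriorate with the size of the network \cite{EPP1,EPP2}, and the limit is close to the mean if no agent holds a fixed share of the total degree \cite{GJ}. We show that growing graphs behave differently. On arbitrary growing trees, the critical growth drops from exponential to \emph{linear}.

The cause is that an agent who gains neighbors also gains weight. If many leaves are attached to it in a short time, they all adopt one third of its deviation from the mean. They can pass this value to a path, whose agents then receive leaves in their turn. Each repetition divides the deviation by $3$ and multiplies the number of its holders by a power of the arrival rate. Hence any polynomial arrival rate produces, in a bounded number of repetitions, factions that are too large to dissolve before the population doubles. Our upper bounds show that no tree can do essentially better than this.

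Changing degrees are known to slow down consensus in a fixed population \cite{OT}, and changing vertex weights can destroy Gaussian heat kernel bounds \cite{HK}. Positive results for walks on increasing graphs appear in \cite{Hu,DHZ}, under assumptions on the geometry or the mixing of the graphs. We make no such assumptions, and our walks run backwards in time and are stopped at the arrivals. The proofs below are self-contained. They borrow three classical devices from regularity theory: cutoff energy estimates, powers of subsolutions (see \cite{Mos}), and Widman's hole filling \cite{Wid}.

\section{Preliminaries and Main results}

Let $0=t_0<t_1<\cdots$ tend to infinity, let $N_0\ge1$, and put $N(t)=N_0+k$ on $[t_k,t_{k+1})$. The two growth laws of interest are
\begin{align}
t_k&=k^{1/\alpha}, & N(t)&=N_0+\lfloor t^\alpha\rfloor, \tag{P}\label{P}\\
t_k&=(\ln(k+1))^{1/\alpha}, & N(t)&=N_0-1+\lfloor e^{t^\alpha}\rfloor. \tag{E}\label{E}
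\end{align}
A \emph{growing tree} starts from a tree on the $N_0$ initial agents. At time $t_k$, agent $N_0+k$ is linked permanently to one earlier agent, its \emph{parent}. All these choices are deterministic, so they do not depend on the realized opinions. We write $j\sim i$ for neighbors, and $d_i(t)$ for the degree of $i$ plus one. The opinions $x_i(t)\in\mathbb{R}^d$ obey
\begin{equation}\label{eq:main}
\dot x_i=\frac1{d_i(t)}\sum_{j\sim i}\psi(|x_j-x_i|)(x_j-x_i),\qquad x_{N_0+k}(t_k)=X_k\quad(k\geq1).
\end{equation}
On the complete graph we would have $d_i=N$, and \eqref{eq:main} would be exactly the model of \cite{Mar23}. We keep the other assumptions of that paper. The weight $\psi$ is \emph{admissible}, meaning Lipschitz with $0<\psi_*\le\psi\le\psi_M<\infty$. The initial opinions are deterministic. The $X_k$ are i.i.d.\ with mean $m$ and $0<\sigma^2=\E|X_k-m|^2<\infty$. Opinions stay in the convex hull of the data received so far, so there is a unique global solution.

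\begin{definition}
With $m_1(t)=N(t)^{-1}\sum_ix_i(t)$, set
\[
\cM(t)=\E\Big(\frac1{N(t)}\sum_i|x_i(t)-m|^2\Big),\qquad \cV(t)=\frac1{N(t)}\sum_i|x_i(t)-m_1(t)|^2 .
\]
Following \cite{Mar23}, \textbf{mean variance} convergence means that $\cM(t)\to0$.
\end{definition}

Our first result is the counterexample. Since $\E\cV\le\cM$, it excludes mean variance convergence. It also excludes consensus, in the same sense, at any other value, even a random or moving one.

\begin{theorem}\label{thm:example}
Assume \eqref{P} with $\alpha>1$, or \eqref{E} with $0<\alpha<1$, and let $\varepsilon>0$. There are $c>0$ and a growing tree with maximal degree $O(t^\varepsilon)$ at time $t$, such that
\[
\limsup_{t\to\infty}\E\cV(t)\ge c\,\sigma^2
\]
for every admissible $\psi$, all initial opinions, and every bounded incoming law.
\end{theorem}

The second result shows that the range $\alpha>1$ cannot be enlarged, and it settles the critical case.

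\begin{theorem}\label{thm:threshold}
Fix an admissible $\psi$ and assume \eqref{P} with $\alpha>0$. Mean variance convergence holds for all growing trees, all initial opinions and all incoming laws of finite variance if and only if
\[
\alpha<1,\qquad\text{or}\qquad \alpha=1\ \text{ and $\psi$ is constant}.
\]
For general arrival times, it holds on every growing tree whenever $t_{k+1}-t_k\to\infty$.
\end{theorem}

Finally we return to the growth law of \cite{Mar23} and find what becomes of the exponent $1-\alpha$.

\begin{theorem}\label{thm:rate}
Let $\psi\equiv\lambda>0$ and assume \eqref{E} with $0<\alpha<1$. There are $c>0$ and $\Delta_0$, depending only on $\lambda$, with the following properties for every incoming law of finite positive variance.

(i) If $t\ge T_0$ and all degrees at time $t$ are at most $\Delta$, where $\Delta\ge2$, then $\cM(t)\le C\,t^{-c(1-\alpha)/\ln\Delta}$. The constants $C$ and $T_0$ depend neither on the tree nor on $\Delta$.

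(ii) For each $\Delta\ge\Delta_0$ there is a growing tree whose degrees never exceed $\Delta$ and for which
\[
\limsup_{t\to\infty}\ t^{9(1-\alpha)/\ln\Delta}\,\cM(t)=\infty .
\]
\end{theorem}

\begin{remark}
By (i), the degree bound in Theorem \ref{thm:example} cannot be lowered to $t^{o(1)}$ under \eqref{E}. Our lower bounds concern specially built trees and hold along a sequence of times. We make no claim that typical random trees behave in this way, and our upper bounds are proved only for trees.
\end{remark}

By translation we take $m=0$ from now on.

\section{Moments and Energy estimates}

\subsection{Weighted moments}

Given a realization of \eqref{eq:main}, put $a_{ij}(t)=\psi(|x_i(t)-x_j(t)|)$. Then $x$ solves the linear system
\begin{equation}\label{eq:lin}
d_i\dot z_i=\sum_{j\sim i}a_{ij}(t)(z_j-z_i),\qquad \psi_*\le a_{ij}=a_{ji}\le\psi_M .
\end{equation}
We also use other solutions of \eqref{eq:lin}, with the same coefficients and different data. Estimates for them hold realization by realization. Define
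\[
\|z\|^2=\sum_id_i|z_i|^2,\qquad \cE(z)=\sum_{\{i,j\}}|z_i-z_j|^2,\qquad D(z)=2\sum_{\{i,j\}}a_{ij}|z_i-z_j|^2,
\]
where the last two sums run over the edges. We write $\cE_H$ for the sum over the edges inside a set $H$. Between arrivals, symmetry gives
\begin{equation}\label{eq:moments}
\frac d{dt}\sum_id_iz_i=0,\qquad \frac d{dt}\|z\|^2=-D(z).
\end{equation}
When a newcomer with value $Z$ is attached to agent $j$,
\begin{equation}\label{eq:jumps}
\sum_id_iz_i\ \text{ jumps by }\ z_j+2Z,\qquad \|z\|^2\ \text{ jumps by }\ |z_j|^2+2|Z|^2 .
\end{equation}

The \emph{backward walk} from $(i,t)$ starts at agent $i$ and runs backwards in time, jumping from $j$ to $j'\sim j$ at rate $a_{jj'}/d_j$. Its total jump rate is at most $\psi_M$. A solution of \eqref{eq:lin} evaluated along this walk is a martingale, until the walk reaches the arrival time of the agent it occupies. Thus $z_i(t)$ is the mean of the values found by the stopped walk. This gives the maximum and comparison principles, also with prescribed boundary values.

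\begin{lemma}\label{lem:path}
If $v\ge0$ on a connected set $H$ with at least $r$ agents, $r\in\mathbb N$, then
\[
\max_Hv\le\frac1r\sum_{i\in H}v_i+\sqrt{r\,\cE_H(v)} .
\]
\end{lemma}

\begin{proof}
Take a connected subset of $r$ agents containing a maximum point. One of them has value at most $r^{-1}\sum_Hv_i$. Apply the Cauchy--Schwarz inequality along a path in the subset between these two agents.
\end{proof}

\subsection{The dissipation between arrivals}

\begin{lemma}\label{lem:quiet}
Let $z$ solve \eqref{eq:lin}, with no arrival in $(s,t)$, and let $\kappa=\psi_M/\psi_*$. There are $C,\gamma>0$, depending only on $\psi_*,\psi_M$, such that
\[
\text{(i)}\ \int_s^t\cE(z)\le\kappa(t-s)\,\cE(z(s)),\qquad
\text{(ii)}\ \ \cE(z(t^-))\le C(t-s)^{-\gamma}\int_s^t\cE(z)\quad\text{if }t-s\ge1 .
\]
\end{lemma}

\begin{proof}
Young's inequality gives $\frac d{du}\|z(u)-z(s)\|^2\le-\psi_*\cE(z(u))+\psi_M\cE(z(s))$. Integration yields (i), and also $\|z(t^-)-z(s)\|^2\le\psi_M(t-s)\cE(z(s))$. Since $\cE(w)\le2\|w\|^2$, the latter bound, started at any $u\in[t-1,t)$, shows that $\cE(z(t^-))\le(2+4\psi_M)\cE(z(u))$. Hence $\cE(z(t^-))\le CF(1)$, where $F(r)=\int_{t-r}^t\cE(z)$.

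If $2r\le t-s$, choose $u\in[t-2r,t-r]$ with $r\,\cE(z(u))\le F(2r)-F(r)$. Part (i) on $(u,t)$ gives $F(r)\le2\kappa(F(2r)-F(r))$, that is, $F(r)\le\frac{2\kappa}{1+2\kappa}F(2r)$. Iterating from $r=1$ proves (ii).
\end{proof}

Let $Y_k$ be the opinion at time $t_k$ of the parent of the $k$th newcomer, and let $D_k=\int_{t_k}^{t_{k+1}}D(x)\,dt$. When arrivals are far apart, nearly all the disagreement that each one brings is dissipated.

\begin{proposition}\label{prop:diss}
Suppose $t_{k+1}-t_k\to\infty$ and let $0<\eta<1$. There is a deterministic $k_0$ such that
\[
D_k+\eta D_{k-1}\ge2(1-\eta)^2|X_k-Y_k|^2,\qquad k\ge k_0 .
\]
\end{proposition}

\begin{proof}
Fix an integer $r$, and take $k\ge r$ so large that $t_{k+1}-t_k>r^3$. All integrals below are over $[t_k,t_k+r^3]$. On this interval write $x=w+(X_k-Y_k)v$, where $w$ and $v$ solve \eqref{eq:lin}. Here $v(t_k)$ is the indicator of the newcomer, and $w(t_k)$ is $x(t_k^-)$ extended by the value $Y_k$ at the newcomer.

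We have $v\ge0$, $\sum d_iv_i=2$ and $\int D(v)\le\|v(t_k)\|^2=2$. So $\cE(v)\le Cr^{-3}$ at some time, and Lemma \ref{lem:path} gives $\max v\le C/r$ at that time. The maximum does not increase, hence $\|v(t_k+r^3)\|^2\le2C/r$. We fix $r$ so large that $\int D(v)\ge2(1-\eta)$.

Since $\cE(w(t_k))=\cE(x(t_k^-))$, the two parts of Lemma \ref{lem:quiet} give
\[
\int D(w)\le Cr^3(t_k-t_{k-1})^{-\gamma}D_{k-1}\le\eta^2D_{k-1}
\]
for large $k$. Now apply $|a+b|^2\ge(1-\eta)|a|^2-\eta^{-1}|b|^2$ on each edge.
\end{proof}

\subsection{The influence of one agent}

For a constant weight, $x_i(t)$ is a deterministic convex combination of the initial and incoming opinions. The coefficient $p_{ib}(t)$ of agent $b$ is its \emph{influence} on $i$. It solves \eqref{eq:lin}, starting from the indicator of $b$ when $b$ arrives, and later agents bring the value $0$.

\begin{proposition}\label{prop:infl}
Let $\psi\equiv\lambda$ and $B\ge2$. Suppose that up to time $t$ no agent gains more than $B$ children in any time interval of length one. If $2\le s\le t$ and $s\le N(t-s)$, then
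\begin{equation}\label{eq:upper}
\cM(t)\le C\Big(s^{-c/\ln B}+\frac{N(t)-N(t-s)}{N(t)}\Big).
\end{equation}
Here $c>0$ depends only on $\lambda$, and $C$ only on $\lambda$, $\sigma$, $N_0$ and the initial opinions.
\end{proposition}

\begin{proof}
Discard the arrivals after time $t$. Fix an agent $b$ with arrival time $u_0\le t-s$, where $u_0=0$ for an initial agent, and write $p_i=p_{ib}$. We first show that
\begin{equation}\label{eq:maxp}
\max_ip_i(t)\le Cs^{-c/\ln B}.
\end{equation}
Fix $\theta\in(0,1]$ with $e^{\lambda\theta}\le3/2$. At time $u\ge u_0$, call an agent \emph{old} if it was present at time $\max(u_0,u-\theta)$, and \emph{young} otherwise. The old agents form a connected set $O$, and all descendants of a young agent are young.

\emph{Step 1. A young agent $j$ with parent $i$ has $p_j\le p_i/2$.} The maximum of $p$ over $j$ and its descendants is continuous, vanishes when $j$ arrives, and has upper right derivative at most $\lambda p_i$. Also $\dot p_i\ge-\lambda p_i$, so $p_i(u')\le e^{\lambda(u-u')}p_i(u)$ for $u'\le u$. Integration gives $p_j(u)\le(e^{\lambda\theta}-1)p_i(u)\le p_i(u)/2$.

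\emph{Step 2. Smoothed degrees.} For an old agent $i$, let $\nu_i\le B$ be its number of young children, and set
\[
w_i(u)=\exp\Big(\frac1\theta\int_{u-\theta}^u\ln d_i(\max(u_0,u'))\,du'\Big),\qquad g_i=\frac{w_i\nu_i}{d_i}.
\]
Then $1\le d_i-\nu_i\le w_i\le d_i$ and $g_i\ge\nu_i/(B+1)$. The inequality $\ln r\le(1-1/r)(1+\ln r)$, valid for $r\ge1$, gives
\begin{equation}\label{eq:wdot}
\dot w_i=\frac{w_i}\theta\ln\frac{d_i}{d_i-\nu_i}\le\frac{1+\ln(B+1)}\theta\,g_i .
\end{equation}
While an agent $j$ is young, let $w_j$ grow linearly from $0$ to the value it takes when $j$ becomes old. That value is at most $B+2$. All the $w_i$ are now continuous in time.

\emph{Step 3. Two decreasing functionals.} Put $v=p^q$ with $q=C_1\ln B$, where $C_1=C_1(\lambda)$ is large. For old $i$ let
\[
A_i=\lambda\sum_{j\sim i,\ j\in O}(v_j-v_i)\ge-\lambda w_iv_i .
\]
Convexity of the $q$th power and Step 1 give $d_i\dot v_i\le A_i-\frac12q\lambda\nu_iv_i$. Multiply by $w_i/d_i$ and use $0\le1-w_i/d_i\le\nu_i/d_i$ to get
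\[
w_i\dot v_i\le A_i-(q/2-1)\lambda g_iv_i .
\]
Together with \eqref{eq:wdot} this yields, for $\mu\in\{1,2\}$ and $C_1$ large,
\begin{equation}\label{eq:old}
\frac d{du}(w_iv_i^\mu)\le\mu v_i^{\mu-1}A_i-\frac{q\lambda}{4(B+1)}\,\nu_iv_i^\mu .
\end{equation}
Now let $j$ be young, at distance $n\ge1$ from its nearest old ancestor $i$. By Step 1, $p_j\le2^{-n}p_i$ and $\dot p_j\le\lambda2^{1-n}p_i$. Therefore
\[
\frac d{du}(w_jv_j^\mu)\le(B+2)(\theta^{-1}+4q\lambda)\,2^{-qn}v_i^\mu .
\]
For given $i$ and $n$ there are at most $\nu_iB^{n-1}$ such agents. If $2^q\ge2B$, their total contribution over all $n$ is at most $2^{1-q}(B+2)(\theta^{-1}+4q\lambda)\nu_iv_i^\mu$. For $C_1$ large this is absorbed by the last term of \eqref{eq:old}. Summing over all agents, we obtain
\[
\frac d{du}\sum_iw_iv_i\le0,\qquad \frac d{du}\sum_iw_iv_i^2\le-2\lambda\,\cE_O(v).
\]
Both sums are continuous, and at time $u_0$ they equal $d_b(u_0)\le N_0+1$. Hence at some $u\in[t-s/2,t]$ we have $\cE_O(v)\le C/s$, $\sum_Ov_i\le C$ and $|O|\ge N(t-s)\ge s$. Lemma \ref{lem:path} with $r=\lceil s^{1/3}\rceil$ gives $\max_Ov\le Cs^{-1/3}$. Step 1 and the maximum principle now prove \eqref{eq:maxp}.

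\emph{Step 4. Summing the influences.} Independence gives $\E|x_i(t)|^2\le C\sum_bp_{ib}(t)^2$. As $\sum_bp_{ib}=1$, the agents present at time $t-s$ contribute at most $Cs^{-c/\ln B}$. The others contribute at most $Cz_i(t)$, where $z\in[0,1]$ is their total influence. This solution vanishes at time $t-s$, so \eqref{eq:moments} and \eqref{eq:jumps} give $\sum_id_iz_i(t)\le3(N(t)-N(t-s))$. Averaging over $i$ proves \eqref{eq:upper}.
\end{proof}

\subsection{The amplifier}

We now describe the building block of the examples. Fix integers $h\ge4$ and $K\ge1$, and put
\[
B=h^6,\qquad \ell_k=h^k,\qquad R_k=h^{k+4},\qquad V_k=B\ell_k=h^{k+6}.
\]
Let $I_0=\{1\}$ and $I_k=\{\ell_{k-1}+1,\dots,\ell_k\}$ for $k\ge1$. An \emph{amplifier} is a path of agents, called \emph{sites}, together with some leaves. First the sites $-R_K,\dots,0,1$ arrive in this order. Site $-R_K$ is the \emph{base}, and it is the only agent that has links outside the amplifier. Site $1$ is the \emph{source}.

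Then stages $k=0,\dots,K$ follow. In stage $k$, each site of $I_k$ receives $B$ leaves, one site after another from left to right. After that, the sites of $I_{k+1}$ are appended to the path. Stage $k$ thus has at most $2V_k$ arrivals. We write $W_k$ for the sites $1,\dots,\ell_k$ together with their $V_k$ leaves.

Let $\tau_k$ be the time of the first arrival of stage $k$, and let $\tau_{K+1}$ be an \emph{observation time}. We require the following.
\begin{itemize}
\item[(T1)] Consecutive arrivals of a stage are at most $h^{-7}$ apart, and $\tau_0$ is at most $h^{-7}$ after the arrival of the source.
\item[(T2)] $R_k^2\le\tau_{k+1}-\tau_k\le18R_k^2$ for $0\le k\le K$.
\end{itemize}
By (T1), stage $k$ is over before time $\tau_k+R_k^2/4$. In the rest of this subsection $C$ depends only on $\psi_*$ and $\psi_M$, and all sums are restricted to the amplifier.

\begin{proposition}\label{prop:amp}
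Let $0\le k\le K$. On $[\tau_k,\tau_{k+1}]$, let $z$ satisfy $|z_i|\le1$ on the amplifier and solve \eqref{eq:lin} at all its agents except the base. Let $V_k\xi$ be the sum of the values brought by the leaves of stage $k$.

(i) If $|y|\le1$ and $|z_i(\tau_k)-y|\le\eta$ for all $i\in I_k$, then
\[
\Big|z_i(\tau_{k+1})-\frac y3\Big|\le\eta+|\xi|+\frac{C\ln R_k}h,\qquad i\in W_k\cup I_{k+1}.
\]

(ii) Suppose that $a_{ij}\equiv\lambda$, that $z(\tau_k)$ is the indicator of $I_k$, that the base is held at $0$, and that newcomers bring $0$. Then $z_i(\tau_{k+1})\ge\frac13-\frac Ch$ for all $i\in W_k\cup I_{k+1}$.
\end{proposition}

\begin{proof}
We drop the index $k$ from $\ell,R,V,W$. For an integer $1\le\rho\le R$ consider the cutoff
\[
\chi_i=\big(1-\operatorname{dist}(i,W)/\rho\big)_+ .
\]
It vanishes at the base, and satisfies $\cE(\chi)\le2/\rho$ and $\sum_{i\notin W}d_i\chi_i^2\le6\rho$. On each edge,
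\begin{align*}
(z_i-z_j)\cdot(\chi_i^2z_i-\chi_j^2z_j)&=|\chi_iz_i-\chi_jz_j|^2-(\chi_i-\chi_j)^2z_i\cdot z_j,\\
(\chi_i+\chi_j)(z_i-z_j)&=2(\chi_iz_i-\chi_jz_j)-(\chi_i-\chi_j)(z_i+z_j).
\end{align*}
Summation by parts therefore shows that, between arrivals, every solution bounded by $1$ satisfies
\begin{align}
\frac d{dt}\|\chi z\|^2&\le-2\psi_*\cE(\chi z)+\frac{4\psi_M}\rho,\label{eq:cacc}\\
\Big|\frac d{dt}\sum_id_i\chi_i^2z_i\Big|&\le C\Big(\sqrt{\cE(\chi z)/\rho}+\frac1\rho\Big).\label{eq:flux}
\end{align}

\emph{Step 1. Each site is still close to $y$ when it receives its leaves.} Suppose that $i\in I_k$ receives a leaf at time $t$, and run the backward walk from $(i,t)$ down to time $\tau_k$. The sites of $I_{k+1}$ do not exist yet, and neither do the leaves to the right of $i$. So the walk can leave $I_k$ only from a site $j\le i$, at a time when $j$ already has a leaf. This includes an exit through the left end, whose first leaf arrives at $\tau_k$. By (T1), such an exit needs at least $n=i-j+1$ jumps within time $nBh^{-7}=n/h$. The probability of an exit is thus at most
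\[
\min\Big(1,\sum_{n\ge1}\frac{(\psi_Mn/h)^n}{n!}\Big)\le\min\Big(1,\sum_{n\ge1}\Big(\frac{e\psi_M}h\Big)^n\Big)\le\frac Ch .
\]
Hence $|z_i(t)-y|\le\eta+C/h$.

\emph{Step 2. The set $W$ comes close to $y/3$.} Take $\rho=R$ and $Q=\sum_id_i\chi_i^2z_i$. Just before the stage, $\sum_id_i\chi_i^2\le CV/h$. Each arrival adds at most $3$ to $\|\chi z\|^2$. So \eqref{eq:cacc}, (T2) and then \eqref{eq:flux} give
\begin{equation}\label{eq:budget}
\int_{\tau_k}^{\tau_{k+1}}\cE(\chi z)\,dt\le CV,\qquad \int_{\tau_k}^{\tau_{k+1}}|\dot Q|\,dt\le C(\sqrt{RV}+R)\le\frac{CV}h .
\end{equation}
The stage brings between $V-V/h$ and $V$ leaves, whose effect on $Q$ is given by \eqref{eq:jumps} and Step 1. The appended sites change $Q$ by at most $3h\ell$. After the stage, therefore,
\[
|Q-Vy-2V\xi|\le V(\eta+C/h).
\]
Moreover $\sum_Wd_i=3V+3\ell$, the agents outside $W$ contribute at most $6R$ to $Q$, and $W$ has diameter at most $2\ell$. Comparing each value on $W$ with the weighted mean over $W$, we find
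\begin{equation}\label{eq:plateau}
\max_{i\in W}\Big|z_i(t)-\frac y3\Big|\le\eta+|\xi|+\frac Ch+\sqrt{2\ell\,\cE_W(z(t))},\qquad \tau_k+\frac{R^2}4\le t\le\tau_{k+1}.
\end{equation}
By \eqref{eq:budget}, $\cE_W(z)\le CV/R^2$ at some time in $[\tau_k+R^2/4,\tau_k+R^2/2]$. At that time the last term of \eqref{eq:plateau} is at most $C\sqrt{\ell V}/R=C/h$.

\emph{Step 3. The set $W$ stays close to $y/3$.} Let $\tau_k+R^2/4\le t'\le t\le\tau_{k+1}$. Denote by $v_i(t)$ the probability that the backward walk from $(i,t)$, run down to time $t'$, hits the base or ends outside $W$. Then $v$ solves \eqref{eq:lin} off the base, $0\le v\le1$, and $v(t')=0$ on $W$. Let $\omega(s)$ be the supremum of $v_i(t)$ over $i\in W$ and all such pairs with $t-t'\le s$.

The walk leaves $W$ at rate at most $2\psi_M/B$, so $\omega(h^4)\le Ch^{-2}$. We claim that
\begin{equation}\label{eq:omega}
\omega(s)\le\omega(s/2)+C/h,\qquad h^4\le s\le18R^2 .
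\end{equation}
It suffices to consider $s/2<t-t'\le s$. Apply \eqref{eq:cacc} to $v$ with $\rho=\min(\lceil\sqrt s\,\rceil,R)$. This bounds both $\sup_{[t',t)}\|\chi v\|^2$ and $\int_{t'}^t\cE(\chi v)$ by $C\sqrt s$. So at some time $t''\in[t-s/2,t)$,
\[
B\sum_{i=1}^\ell v_i^2\le C\sqrt s,\qquad \cE_W(v)\le C/\sqrt s .
\]
Put $n=\min(\ell,\lceil\sqrt{s/B}\,\rceil)$. Among any $n$ consecutive sites of $W$, one has $v_i^2\le C\sqrt s/(Bn)$. Every agent of $W$ is within distance $n$ of such a site. Consequently
\[
\max_Wv(t'')^2\le C\Big(\frac{\sqrt s}{Bn}+\frac n{\sqrt s}\Big)\le C\Big(\frac{\sqrt s}V+\frac1{\sqrt B}+\frac1{\sqrt s}\Big)\le\frac C{h^2}.
\]
The Markov property at time $t''$ proves \eqref{eq:omega}. Iteration gives $\omega(18R^2)\le C\ln R/h$. Running the walk down to the time found in Step 2, we conclude that
\begin{equation}\label{eq:alltimes}
\max_{i\in W}\Big|z_i(t)-\frac y3\Big|\le\eta+|\xi|+\frac{C\ln R}h,\qquad \tau_k+\frac{R^2}2\le t\le\tau_{k+1}.
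\end{equation}

\emph{Step 4. The new sites follow $W$.} Now let $v_i(t)$, for $i\in I_{k+1}$, be the probability that the backward walk from $(i,t)$ stays in $I_{k+1}$ down to time $\tau_k+R^2/2$. It solves \eqref{eq:lin} on this path of at most $h\ell$ sites, with initial value $1$ and boundary value $0$ at site $\ell$. The energy identity gives $\int\cE(v)\,dt\le Ch\ell$, where the edge to site $\ell$ is included. So at some time before $\tau_{k+1}$,
\[
\max v^2\le h\ell\,\cE(v)\le C(h\ell)^2/R^2=Ch^{-6}.
\]
This maximum does not increase. Thus the walk from $(i,\tau_{k+1})$ reaches site $\ell$ at a time covered by \eqref{eq:alltimes}, except with probability $Ch^{-3}$. This proves (i).

In case (ii) we have $y=1$ and $\eta=\xi=0$. At the end of the stage $\|z\|^2\le CV$, and from then until $\tau_{k+1}$,
\[
\frac d{dt}\|z\|^2=-2\lambda\cE(z),\qquad \frac d{dt}\cE(z)=-\frac2\lambda\|\dot z\|^2\le0 .
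\]
Hence $\cE(z(t))\le CV/R^2$ for \emph{every} $t\in[\tau_k+R^2/2,\tau_{k+1})$. So \eqref{eq:plateau} gives \eqref{eq:alltimes} directly, without the factor $\ln R$, and Step 4 completes the proof.
\end{proof}

\section{Proof of Theorems}

We first show that a sizable part of the population can be placed in amplifiers. Assume \eqref{P} with $\alpha>1$ or \eqref{E} with $0<\alpha<1$, and put
\[
\delta_n=\min_{n\le k\le2n}(t_{k+1}-t_k),\qquad T_n=n\delta_n .
\]
By the mean value theorem, for large $n$ all the gaps in this minimum lie in $[\delta_n,3\delta_n]$. Moreover, for a constant $c_\alpha>0$,
\begin{equation}\label{eq:Tn}
T_n\sim c_\alpha t_n\ \text{ under \eqref{P}},\qquad T_n\sim c_\alpha t_n^{1-\alpha}\ \text{ under \eqref{E}}.
\end{equation}
Under \eqref{P} we have $\delta_n=O(T_n^{1-\alpha})$. Under \eqref{E}, $\delta_n$ decays faster than every power of $T_n$.

\begin{lemma}\label{lem:schedule}
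Let $h\ge4$, $K\ge1$ and $J=K+1$, and let $n$ be the least positive integer with $T_n\ge8R_K^2$. Suppose that $R_K$ is large enough, in terms of the growth law and $N_0$, and that
\begin{equation}\label{eq:speed}
3J\delta_n\le h^{-7}.
\end{equation}
Then some of the arrivals numbered $n,\dots,2n$ can be arranged into $G\ge2$ disjoint amplifiers with a common observation time $t^*\in[t_n,t_{2n}]$, in such a way that
\begin{equation}\label{eq:share}
GV_K\ge\frac{N(t^*)}{108J}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\delta=\delta_n$. For large $R_K$ we have $n\ge N_0$ and, by \eqref{eq:Tn}, $n\delta\le9R_K^2$. Put
\[
M_k=\Big\lceil\frac{R_k^2}{J\delta}\Big\rceil,\qquad L=2V_K,\qquad G=\lfloor M_K/L\rfloor .
\]
Then $R_k^2\le J\delta M_k\le2R_k^2$, $\sum_{k<K}M_k\le M_K/4$ and $M_K\ge2L$.

For $u\ge0$, \emph{round} $u$ consists of the arrivals numbered $n+Ju+k$ with $0\le k\le K$, and we call $k$ the \emph{offset}. Stage $k$ of amplifier $g\in\{1,\dots,G\}$ uses the arrivals of offset $k$ in consecutive rounds, starting from round $gL+\sum_{j<k}M_j$. The sites $-R_K,\dots,1$ of this amplifier use offset $0$ in the $R_K+2$ rounds preceding round $gL$. No arrival is used twice, because $2V_k\le L$ and $R_K+2+2V_0\le L$. All stages are complete before round $2M_K$.

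Let $t^*=t_{n+3JM_K}$. Since $3JM_K\le6R_K^2/\delta\le n$, all gaps involved lie in $[\delta,3\delta]$. Condition (T1) follows from \eqref{eq:speed}. For every $k\le K$ there are between $JM_k$ and $3JM_k$ gaps from $\tau_k$ to $\tau_{k+1}$, which gives (T2). Finally, $GV_K\ge M_K/4\ge n/(36J)$ and $N(t^*)\le3n$.
\end{proof}

To obtain a growing tree, apply the lemma to a sequence of pairs $(h,K)$ for which the ranges $[n,2n]$ are disjoint. Link the initial agents, the bases and all unused agents into a single path, in order of arrival. Agents on this path have degree at most $3$, and the other agents of an amplifier have degree at most $h^6+2$. The construction involves neither $\psi$ nor the opinions.

\begin{proof}[Proof of Theorem \ref{thm:example}]
Fix $K$ with $3/(K+4)\le\varepsilon$ and, under \eqref{P}, with $(2K+8)(\alpha-1)>7$. Since $T_n$ is of order $h^{2K+8}$, condition \eqref{eq:speed} holds for all large $h$. Build the tree from a rapidly increasing sequence of values of $h$. The amplifiers with parameter $h$ do not appear before time $t_n$, and $h^6=(R_K^2)^{3/(K+4)}=O(t_n^\varepsilon)$. This is the degree bound.

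Let $A$ bound the norms of the initial and incoming opinions. We apply Proposition \ref{prop:amp}(i) to $z=x/A$ on amplifier $g$, whose source brings the opinion $X^{(g)}$. By (T1), at time $\tau_0$ the source has moved by at most $2A\psi_Mh^{-7}$. Use the proposition for $k=0,\dots,K$ in turn, with $y=3^{-k}X^{(g)}/A$. We get
\[
\max_{i\in W_K}\big|x_i(t^*)-3^{-J}X^{(g)}\big|\le A\Big(\sum_{k=0}^K|\xi_k|+\frac{C_K\ln h}h\Big),
\]
where $\xi_k$ is the quantity $\xi$ of stage $k$ and $C_K$ depends only on $K,\psi_*,\psi_M$. The leaves bring independent centered values, so $\E|\xi_k|^2\le1/V_k\le h^{-6}$. The right side therefore tends to $0$ in $L^2$ as $h\to\infty$, uniformly in $g$.

Different sources bring independent opinions. So if $i$ and $j$ are leaves of different amplifiers, then $\E|x_i(t^*)-x_j(t^*)|^2=2\cdot9^{-J}\sigma^2+o(1)$, uniformly in $i$ and $j$. There are $G(G-1)V_K^2\ge(GV_K)^2/2$ such ordered pairs. From $\cV=\frac1{2N^2}\sum_{i,j}|x_i-x_j|^2$ and \eqref{eq:share} we obtain
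\[
\E\cV(t^*)\ge\frac{9^{-J}\sigma^2}{2(108J)^2}-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
The failure for $\alpha>1$ follows from Theorem \ref{thm:example}.

\textbf{Sparse arrivals.} Suppose that $t_{k+1}-t_k\to\infty$, which includes the case $\alpha<1$. Fix $0<\eta\le1/5$ and put $\rho=(1-\eta)^2/(1+\eta)\ge1/2$. Summing Proposition \ref{prop:diss} gives
\[
\sum_{k=0}^nD_k\ge2\rho\sum_{k=k_0}^n|X_k-Y_k|^2 .
\]
All opinions have finite second moments by the maximum principle. Also $X_k$ is independent of $Y_k$, so $\E|X_k-Y_k|^2=\sigma^2+\E|Y_k|^2$. By \eqref{eq:moments} and \eqref{eq:jumps},
\begin{align*}
\E\|x(t_{n+1}^-)\|^2&=\|x(0)\|^2+\sum_{k=1}^n\big(\E|Y_k|^2+2\sigma^2\big)-\sum_{k=0}^n\E D_k\\
&\le C_\eta+\sum_{k=k_0}^n\big((1-2\rho)\E|Y_k|^2+2(1-\rho)\sigma^2\big)\le C_\eta+2(1-\rho)\sigma^2n,
\end{align*}
with $C_\eta$ independent of $n$. On $[t_{n+1},t_{n+2})$ we have $\|x(t)\|^2\le2\|x(t_{n+1}^-)\|^2+2|X_{n+1}|^2$. Hence $\limsup\cM(t)\le4(1-\rho)\sigma^2$, and we let $\eta\to0$.

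\textbf{The case $\alpha=1$ with $\psi$ constant.} Here $t_k=k$. Proposition \ref{prop:infl} with $B=2$ and $s=\sqrt t$ gives $\cM(t)\to0$.

\textbf{The case $\alpha=1$ with $\psi$ not constant.} Let $\Phi$ be the time-one map of the scalar equation $\dot z=-\frac12\psi(|z|)z$. It is odd, and we claim that it is not linear. Otherwise every solution would satisfy $z(t+1)=\zeta z(t)$ for a fixed $\zeta\in(0,1)$. Differentiation would give $\psi(\zeta r)=\psi(r)$ for all $r>0$, and continuity at $0$ would make $\psi$ constant.

So there are $a,b>0$ with $\Phi(a)/a\ne\Phi(b)/b$. We work on one coordinate axis, with zero initial opinions. Let $X_k$ equal $a$ with probability $b/(a+b)$, and $-b$ otherwise. Then $\E X_k=0$ and $\beta:=\E\Phi(X_k)\ne0$. For odd $k$, attach the $k$th newcomer to agent $1$. For even $k$, attach it to the preceding newcomer.

Suppose that $\cM(t)\to0$. Since $d_1(t)$ is of order $N(t)$, for almost every $t\ge1$ we have
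\[
\frac d{dt}|x_1|\le-\frac{\psi_*}2|x_1|+\frac C{N(t)}\sum_j|x_j| .
\]
It follows that $\E|x_1(t)|\to0$. All other degrees are bounded, so $\E\sum_id_ix_i(t)=o(t)$.

For odd $k$, the $k$th newcomer solves $\dot z=\frac12\psi(|x_1-z|)(x_1-z)$ on $[k,k+1]$. The opinions are bounded, so Gronwall's inequality gives $|Y_{k+1}-\Phi(X_k)|\le C\int_k^{k+1}|x_1|\,dt$. Thus $\E Y_k\to0$ along odd $k$ and $\E Y_k\to\beta$ along even $k$. Now \eqref{eq:moments} and \eqref{eq:jumps} give $\E\sum_id_ix_i(t)=\beta t/2+o(t)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
For (i), take $B=\Delta$ and $s=t^{(1-\alpha)/2}$ in Proposition \ref{prop:infl}. For large $t$ its hypotheses hold, and
\[
\frac{N(t)-N(t-s)}{N(t)}\le Cs\,t^{\alpha-1}=\frac Cs .
\]
The claim follows after decreasing $c$.

For (ii), put $h=\lfloor(\Delta-2)^{1/6}\rfloor$. Choose $\Delta_0$ so large that for $\Delta\ge\Delta_0$ we have $h\ge4$ and
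\[
\frac13-\frac Ch\ge\frac14,\qquad e^{-\lambda h^{-7}}\ge\frac12,\qquad \frac{\ln4}{\ln h}<\frac9{\ln\Delta},
\]
where $C$ is the constant of Proposition \ref{prop:amp}(ii). The last condition can be met because $6\ln4<9$. As $J=O(\ln T_n)$, condition \eqref{eq:speed} holds for all large $K$. Build the tree with this $h$ and a rapidly increasing sequence of values of $K$. Its degrees are at most $\Delta$.

Let $p\ge0$ be the influence of the source of an amplifier. By (T1) and $\dot p_i\ge-\lambda p_i$, its value at the source at time $\tau_0$ is at least $1/2$. Suppose that $p\ge r$ on $I_k$ at time $\tau_k$. By comparison, $p\ge rz$ on $[\tau_k,\tau_{k+1}]$, where $z$ is the solution in Proposition \ref{prop:amp}(ii). Hence $p\ge r/4$ on $W_k\cup I_{k+1}$ at time $\tau_{k+1}$. By induction, $p(t^*)\ge4^{-J}/2$ on $W_K$. Independence of the incoming opinions gives $\E|x_i(t^*)|^2\ge\sigma^2p_i(t^*)^2$, and \eqref{eq:share} yields
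\[
\cM(t^*)\ge\frac{\sigma^2\,16^{-J}}{432J}.
\]
By \eqref{eq:Tn}, $h^{2J}\le R_K^2=O((t^*)^{1-\alpha})$. Therefore, for some $c'>0$,
\[
\cM(t^*)\ge\frac{c'}{\ln t^*}\,(t^*)^{-(1-\alpha)\ln4/\ln h}
\]
along a sequence $t^*\to\infty$. Since $\ln4/\ln h<9/\ln\Delta$, this proves (ii).
\end{proof}

\end{document}
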